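\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{[\![#1]\!]}
\newcommand{\df}{\mathcal D}
\newcommand{\ce}{\mathcal C}

\begin{document}
\title{Optimal Round Complexity of Variance-Reduced Decentralized Optimization on Every Directed Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized stochastic nonconvex optimization under mean-squared smoothness, where each of $n$ agents draws $K$ samples between communication rounds on a directed graph. Dong, Xia, and Tao recently bounded the number of rounds used by accelerated Push--Pull with local updates. We improve their bound to the optimal one. On every strongly connected digraph, the minimax number of rounds needed to reach an $\epsilon$-stationary point is, up to absolute constants,
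\[
D+\frac{\Lambda L\Delta}{\epsilon^2}+\frac1{nK}\Bigl(\frac{L\Delta\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Bigr).
\]
Here $D$ is the diameter and $\Lambda$ is an explicit graph parameter. The upper bound is attained by a Push--Pull method with signed weights and extrapolated queries. The lower bound holds on the same graph for all randomized algorithms, whatever their message size. A variant that sends two vectors per edge per round loses at most a factor $\log n$ in the second term, and its guarantee is never worse in order than the earlier one.
\end{abstract}

\section{Introduction}

When training data are spread over many machines, learning a model becomes a joint task for $n\ge2$ agents $i\in\mathcal N:=\{1,\dots,n\}$:
\begin{equation}\label{problem}
\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The functions $f_i$ may be nonconvex and unrelated to each other. Agent $i$ observes only stochastic gradients of $f_i$, and messages travel only along the edges of a directed graph.

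Drawing more samples per round saves communication until the network becomes the bottleneck. We determine where this happens on a given network, and how many rounds are needed on either side of that point.

\subsection{Related Work}

Push--Pull \cite{pu,xinkhan} handles directed graphs by combining a row-stochastic matrix $A$ with a column-stochastic matrix $B$. Linear speedup of its stochastic version was proved in \cite{liangpp}, and for spanning-tree weights in \cite{you}. Recursive momentum \cite{storm,hybrid} reduces the sample complexity to $\mathcal O(\epsilon^{-3})$, and was combined with gradient tracking in \cite{hsgd,asgd}.

The closest work is that of Dong, Xia, and Tao \cite{dxt}. Let $\pi_A,\pi_B$ be the Perron probability vectors of $A,B$, and put
\[
s_A=\sum_{t\ge0}\|A^t-\one\pi_A^\top\|_2,\qquad s_B=\sum_{t\ge0}\|B^t-\pi_B\one^\top\|_2,\qquad c=n\pi_A^\top\pi_B,
\]
and $h^2=ns_A^2+ns_B^2+s_A^2s_B^2$. By their Theorem~2 and Corollary~2, their method LASPP, run for at least $\sqrt{nK}$ rounds, has round complexity
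\begin{equation}\label{old}
\mathcal O\Bigl(\frac{(L\Delta+\sigma^2)^{3/2}}{nK\epsilon^3}+\frac{\sqrt n\,(h\sigma/c)^{3/2}}{K^{1/4}\epsilon^{3/2}}+\Bigl(1+\frac{h^2}{c^2}\Bigr)\frac{L\Delta}{\epsilon^2}\Bigr).
\end{equation}
For symmetric weights with spectral gap $1-\lambda$, Chen, Wei, and Luo \cite{cwl} obtain $\widetilde{\mathcal O}((L\Delta\epsilon^{-2}+\sigma\epsilon^{-1})/\sqrt{1-\lambda})$ rounds using large batches.

Lower bounds in terms of spectral quantities \cite{scaman,lu,yuan,lianglb} are proved on selected graphs and for restricted classes of algorithms. They do not give the complexity on a prescribed graph. Graph-dependent time complexities are studied in \cite{tr,tyurin}, under other assumptions and up to logarithmic factors.

Several of our tools come from elsewhere. Extrapolating an iterate to offset a delay is the weight prediction of \cite{kosson}, and relaying along trees appears in \cite{relay,tr}. Approximation of the averaging projection by local operators is studied in coarse geometry \cite{klvz}. Our hard instances build on the chains and random rotations of \cite{carmon,arjevani}, and on the idea of splitting a chain between distant agents \cite{scaman}.

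\subsection{Contributions and Organization}

\begin{itemize}
\item We propose Extrapolated Accelerated Stochastic Push--Pull (EASPP). It replaces the factor $1+h^2/c^2$ in \eqref{old} by a graph parameter $\Lambda\lesssim1+h/c$, replaces the middle term by the diameter, and has the optimal dependence on $\sigma$. Only $f$ has to be bounded below.
\item We prove a matching lower bound for every strongly connected digraph, every $K$, every $\sigma$, and all randomized algorithms. It needs two new constructions. One hides directions in subspaces that vary from agent to agent. The other combines delays of many different lengths.
\end{itemize}

Section~2 states the model and defines $\Lambda$. Sections~3 and~4 contain the upper and lower bounds, Section~5 evaluates $\Lambda$ on examples, and Section~6 concludes. The proofs are in the appendices.

\textit{Notation}: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_2$ is the spectral norm, and $J:=\one\one^\top/n$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. The numbers $c_0,c_1,\dots$ and $C_0,C_1,\dots$ are positive absolute constants.

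\section{Preliminaries and Assumptions}

The digraph $\mathcal G$ on $\mathcal N$ is strongly connected. Let $d(j,i)$ be the length of a shortest path from $j$ to $i$, and let $D:=\max_{i,j}d(j,i)$. Distances from or to a set are minima over that set. All agents start at $x^0$.

\begin{assumption}\label{a1}
The samples are independent, $\E g_i(x,\xi_i)=\nabla f_i(x)$, and $\E\|g_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i,x$.
\end{assumption}
\begin{assumption}\label{a2}
$f(x^0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{a3}
$\E\|g_i(x,\xi_i)-g_i(y,\xi_i)\|^2\le L^2\|x-y\|^2$ for all $i,x,y$.
\end{assumption}
In particular, each $f_i$ is $L$-smooth. These are the assumptions of \cite{dxt}, except that \cite{dxt} imposes the stronger \emph{local gap condition} $f_i(x^0)-\inf f_i\le\Delta$ for all $i$.

In one \emph{round}, each agent draws at most $K$ samples in succession. It evaluates $g_i$ on each sample at two points chosen before that sample is drawn. It then sends arbitrary messages to its out-neighbors. Algorithms may be randomized, and they know $\mathcal G$ and the problem parameters. Let $T^*$ be the least $T$ such that, in every dimension, some $T$-round algorithm gives each agent an output $x$ with $\E\|\nabla f(x)\|^2\le\epsilon^2$ on all instances satisfying Assumptions~\ref{a1}--\ref{a3}.

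The network parameter has two parts. The first measures how fast most agents can average. A real matrix $M$ is \emph{$t$-local} if $M_{ij}=0$ whenever $d(j,i)>t$. Such a matrix can be applied in $t$ rounds. Define
\[
\delta(t):=\min\{\|M-J\|_2: M\text{ is $t$-local}\},\qquad \rho:=\min\{t\in\mathbb N:\delta(t)\le1/100\}.
\]
Restricting $M-J$ to a block shows that
\begin{equation}\label{block}
\delta(t)^2\ge|S||S'|/n^2\quad\text{if }d(j,i)>t\text{ for all }j\in S,\ i\in S'.
\end{equation}
Splitting $\mathcal N$ into halves gives $\rho\ge1$, and clearly $\rho\le D$.

The second part measures the effect of remote agents. For a delay vector $\tau\in\mathbb N^n$ and $j\in\mathbb Z$, let $S_j:=\{i:2^j\le\tau_i<2^{j+1}\}$ and $a_j:=2^j|S_j|/n$. Define
\[
\Gamma(\tau):=\max_{\ell\ge0}\ \max_{I_1,\dots,I_{4^\ell}}\ \min_{1\le g\le4^\ell}\Bigl(\sum_{j\in I_g}a_j^2\Bigr)^{1/2},
\]
where the $I_g$ are pairwise disjoint sets of $\ell+1$ consecutive integers. Note that
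\begin{equation}\label{gamma}
\max_j a_j\le\Gamma(\tau)\le\frac1n\sum_i\tau_i.
\end{equation}
For $H\subseteq\mathcal N$, let $\tau^H_i:=d(H,i)+d(i,H)$. Our network parameter is
\[
\Lambda:=\rho+\max_{|H|\ge n/2}\Gamma(\tau^H)\ \in[1,3D].
\]

\section{Extrapolated Accelerated Stochastic Push--Pull}

We first describe the method and then bound its round complexity.

\subsection{Algorithm Design}

The method runs Push--Pull with a signed matrix that mixes well on most of the network. Each agent $i$ reads the iterate from a proxy $\phi(i)$ and reports to a proxy $\psi(i)$. Let $R\ge1$ be a power of two and let $\tau\in\{0,\dots,2D\}^n$. An \emph{$(R,\tau)$-scheme} consists of an $R$-local matrix $M$, vectors $u,v\in\mathbb R^n$, and maps $\phi,\psi:\mathcal N\to\mathcal N$ such that:
\begin{itemize}
\item[(S1)] $Mu=u$, $v^\top M=v^\top$, $v^\top u=n$, $\|u\|^2,\|v\|^2\le2n$, and $\|M-uv^\top/n\|_2\le1/2$;
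\item[(S2)] $|\phi^{-1}(k)|\le32u_k^2$ and $|\psi^{-1}(k)|\le32v_k^2$ for all $k$;
\item[(S3)] $d(\phi(i),i)+d(i,\psi(i))\le\tau_i+R$ for all $i$.
\end{itemize}
A scheme is \emph{rooted} at an agent $o$ if $\phi=\psi\equiv o$, $u=v=\sqrt n\,e_o$, and $M=e_oe_o^\top$, where $e_o$ is a standard basis vector. Then (S1) and (S2) hold automatically.

\begin{lemma}\label{scheme}
(a) There is a scheme with $R+\Gamma(\tau)\le2\Lambda$.
(b) There is a rooted scheme with $R+\Gamma(\tau)\lesssim\Lambda\log n$.
(c) For any $1$-local matrices $A,B$ admissible in \cite{dxt}, there is a rooted scheme with $R+\Gamma(\tau)\le1+8h/c$. Moreover, $D\lesssim\sqrt n+h^2/c^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{pscheme}.\end{proof}

Give agent $i$ the lag $q_i:=8$ if $\tau_i<R$, and $q_i:=8\cdot2^j/R$ if $i\in S_j$ with $2^j\ge R$. Agent $k$ stores row $k$ of $\mathbf x^t,\mathbf y^t\in\mathbb R^{n\times p}$, and agent $i$ reads $\tilde x_i^t:=\mathbf x^t_{\phi(i)}/u_{\phi(i)}$. It follows a delayed and an extrapolated sequence of query points,
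\[
z_{i,1}^t:=\tilde x_i^{t-q_i},\qquad z_{i,2}^t:=2\tilde x_i^{t-q_i}-\tilde x_i^{t-2q_i}.
\]
Along each sequence it maintains a recursive momentum estimator with parameter $\theta\in(0,1]$:
\begin{equation}\label{mom}
m_{i,l}^t=g_{i,l}^t(z_{i,l}^t)+(1-\theta)\bigl(m_{i,l}^{t-1}-g_{i,l}^t(z_{i,l}^{t-1})\bigr),\qquad l=1,2,\quad t\ge1.
\end{equation}
Here $g_{i,l}^t$ is the average of $g_i$ over a fresh batch of $b:=KR$ samples. The reports and the input to the tracker are
\begin{equation}\label{report}
r_i^t:=m_{i,2}^t+\bigl(m_{i,1}^t-m_{i,2}^{t-q_i}\bigr),\qquad \mathbf s_k^t:=\sum_{i\in\psi^{-1}(k)}r_i^t/v_k .
\end{equation}
Thus $r_i^t$ is a predicted gradient, corrected by the latest prediction error that agent $i$ can observe. Write $\bar r^t:=n^{-1}\sum_ir_i^t$ and $\hat x^t:=n^{-1}\sum_kv_k\mathbf x_k^t$.

\begin{algorithm}[ht]
\caption{Extrapolated Accelerated Stochastic Push--Pull}
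\begin{algorithmic}[1]
\STATE Each agent averages $b_0$ stochastic gradients at $x^0$ to obtain $m_i^0$.
\STATE Set $m_{i,l}^t=m_i^0$ and $\mathbf x_k^t=u_kx^0$ for $t\le0$. Set $\mathbf y_k^0=u_k\bar r^0$.
\FOR{$t=0,\dots,T-1$}
\STATE $\mathbf x^{t+1}=M\mathbf x^t-\alpha\mathbf y^t$
\STATE $\mathbf y^{t+1}=M\mathbf y^t+\mathbf s^{t+1}-\mathbf s^t$, using \eqref{mom} and \eqref{report}
\ENDFOR
\STATE Output $\hat x^t$ for $t$ uniform in $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

An iteration consists of $2R$ rounds of sampling followed by $R$ rounds of forwarding along shortest paths. Delivering $\tilde x_i^{t-q_i}$, computing $r_i^t$, and delivering $r_i^t$ take
\[
\lceil d(\phi(i),i)/R\rceil+1+\lceil d(i,\psi(i))/R\rceil\le\tau_i/R+4\le q_i
\]
iterations. These tasks are pipelined, so each agent computes one report per iteration and every report arrives in time. The pipeline is started $\max_iq_i$ iterations early. Each of $\bar r^0$ and the output is summed along an in-tree and broadcast in $2D$ rounds. The total number of rounds is therefore
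\begin{equation}\label{count}
\mathcal O(RT+b_0/K+D).
\end{equation}

\subsection{Convergence Analysis}

Assumptions~\ref{a1}--\ref{a3} are in force throughout this subsection, and a scheme is fixed.

\subsubsection{Preliminaries}

By (S1) and induction, $n^{-1}\sum_kv_k\mathbf y_k^t=\bar r^t$. Hence
\begin{equation}\label{avg}
\hat x^{t+1}=\hat x^t-\alpha\bar r^t\qquad(t\ge0).
\end{equation}
For a sequence $z$, let $\df_qz^t:=z^t-z^{t-q}$ and $\tn z^2:=\sum_{t=0}^{T-1}\E\|z^t\|^2$. If the sequence is also indexed by agents, $\tn{\cdot}^2$ includes the average over agents. Define
\[
V:=\tn{\bar r},\qquad \ce:=\tn{\tilde x-\hat x},\qquad \varepsilon_{i,l}^t:=m_{i,l}^t-\nabla f_i(z_{i,l}^t),\qquad
\bar\varepsilon^t:=\frac1n\sum_i\bigl(\varepsilon_{i,1}^t+\df_{q_i}\varepsilon_{i,2}^t\bigr).
\]

\subsubsection{Convergence Guarantees}

The direction $\bar r^t$ differs from $\nabla f(\hat x^t)$ because of sampling, disagreement, and delay. The first two errors are handled much as in \cite{hsgd,dxt}.

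\begin{lemma}\label{noise}
The averaged estimation error satisfies
\[
\tn{\bar\varepsilon}^2\lesssim\frac{T\sigma^2}{nb_0}+\frac{T\theta\sigma^2}{nb}+\frac{L^2(\alpha V+\ce)^2}{nb\theta}.
\]
If $\alpha L$ is below a suitable absolute constant, then also $\ce\lesssim\alpha(V+\theta\sigma\sqrt T)$.
\end{lemma}
\begin{proof}See Appendix~\ref{pnoise}.\end{proof}

For the delay error, the triangle inequality would give the mean of $\tau$. Prediction and correction make the errors of very different lags almost orthogonal, and this reduces the mean to $\Gamma(\tau)$.

\begin{lemma}\label{delay}
Let $(x^t)_{t\in\mathbb Z}$ be a sequence for which $\df_1x$ is finitely supported, and let $e_i^t:=\nabla f_i(x^t)-\nabla f_i(2x^{t-q_i}-x^{t-2q_i})$. Then
\[
\Bigl\|\frac1n\sum_i\df_{q_i}e_i\Bigr\|_{\ell_2}\lesssim L\Bigl(1+\frac{\Gamma(\tau)}R\Bigr)\|\df_1x\|_{\ell_2}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pdelay}.\end{proof}

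Inserting these estimates into the descent inequality gives the convergence rate.

\begin{theorem}\label{upper}
If $0<\alpha L\le c_0\min\{R/(R+\Gamma(\tau)),\sqrt{nb\theta}\}$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\hat x^t)\|^2\lesssim\frac{\Delta}{\alpha T}+\frac{\theta\sigma^2}{nb}+\theta^2\sigma^2+\frac{\sigma^2}{nb_0}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pupper}.\end{proof}

Choose
\[
\theta=\min\Bigl\{\frac1{nb},\frac{nb\epsilon^2}{\sigma^2}\Bigr\},\qquad b_0=1+\Bigl\lceil\frac{\sigma^2}{n\epsilon^2}\Bigr\rceil,\qquad T=\Bigl\lceil\frac{\Delta}{\alpha\epsilon^2}\Bigr\rceil,
\]
with the largest permitted $\alpha$. A minimum is at most the geometric mean, so $\theta\sigma\le\epsilon$, and each of the four terms is at most $\epsilon^2$. Also $\sqrt{nb\theta}=\min\{1,nKR\epsilon/\sigma\}$. Substituting into \eqref{count} and rescaling $\epsilon$ by a constant proves the following.

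\begin{corollary}\label{cor}
For $\epsilon^2\le L\Delta$, EASPP reaches $\E\|\nabla f\|^2\le\epsilon^2$ within
\[
\mathcal O\Bigl(D+(R+\Gamma(\tau))\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma}{nK\epsilon^3}+\frac{\sigma^2}{nK\epsilon^2}\Bigr)
\]
rounds. With the scheme of Lemma~\ref{scheme}(a), the network factor is at most $2\Lambda$.
\end{corollary}

\begin{remark}\label{band}
A general scheme may relay many vectors over one edge, but the improvement over \eqref{old} does not depend on this. In a rooted scheme, one iterate per iteration moves down a shortest-path out-tree. Only the sum of the reports is needed. An agent at depth $k$ of a shortest-path in-tree sends its partial sum of index $t$ in the $k$th last forwarding round before iteration $t$. Each edge therefore carries at most two vectors per round, as in LASPP. By Lemma~\ref{scheme}(b,c), the network factor is then $\mathcal O(\min\{\Lambda\log n,1+h/c\})$. Since $D\lesssim\sqrt n+h^2/c^2$, the resulting bound is at most a constant times the sum of \eqref{old} and the $\sqrt{nK}$ rounds required there.
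\end{remark}

\section{Matching Lower Bounds}

We reduce the lower bound to three conditions on a family of functions, and then construct two such families.

\subsection{Instance Design}

Consider functions $G_i$ of a variable $x=(y,x')\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, with a distinguished coordinate $w_N$ of $x'$. Put $G:=n^{-1}\sum_iG_i$ and $F(x):=G(x)+\frac12\|y\|^2$. For $t\ge1$, let $\mathcal V_i^t$ be a product of subspaces of the two factors, with orthogonal projection $\Pi_i^t$. It represents what agent $i$ may know in round $t$. We call the family \emph{$(N,T)$-hard} if the following hold.
\begin{itemize}
\item[(H1)] Each $\nabla G_i$ is $\mathcal O(1)$-Lipschitz, $G(0)-\inf G\lesssim N$, and $\inf_x\langle\nabla G(x),x\rangle>-\infty$.
\item[(H2)] $\|\nabla F(x)\|\ge c_1$ whenever $w_N<1$.
\item[(H3)] $\mathcal V_j^t\subseteq\mathcal V_i^{t'}$ whenever $t'\ge t+d(j,i)$, and $w_N$ vanishes on every $\mathcal V_i^T$. For some $\eta\in(0,1)$, we have $G_i(x)=G_i(\Pi_i^tx)$ whenever $\|x-\Pi_i^tx\|<\eta$.
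\end{itemize}
It is \emph{strongly hard} if, in addition, $G_i(0)-\inf G_i\lesssim N$ for all $i$.

\begin{lemma}\label{lift}
If an $(N,T)$-hard family exists and $N\le c_2L\Delta/\epsilon^2$, then $T^*>T$, even with exact gradients. For a strongly hard family, this remains true under the local gap condition.
\end{lemma}
\begin{proof}See Appendix~\ref{plift}.\end{proof}

\subsection{Complexity Analysis}

The first family is built from a dual certificate of the inequality $\delta(\rho-1)>1/100$.

\begin{lemma}\label{hard1}
For every integer $N\ge1$ there is a strongly $(N,\rho N)$-hard family.
\end{lemma}
\begin{proof}See Appendix~\ref{phard1}.\end{proof}

In the second family, the agents of $H$ hold a chain whose links can be opened only by remote agents. Each distance scale supplies a small part of the gradient, and these parts add up to a constant.

\begin{lemma}\label{hard2}
Let $|H|\ge n/2$ and $\gamma:=\Gamma(\tau^H)>0$, and let $N\ge16D/\gamma$ be a power of two. There is an $(N,\lfloor\gamma N/16\rfloor)$-hard family. It is strongly hard if also $N\ge(D/\gamma)^2$.
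\end{lemma}
\begin{proof}See Appendix~\ref{phard2}.\end{proof}

Together with Corollary~\ref{cor} and the sample lower bound of \cite{arjevani}, these lemmas give the main result.

\begin{theorem}\label{main}
For every strongly connected digraph, all $K\ge1$, $\sigma\ge0$, $L,\Delta>0$, and $0<\epsilon\le c_3\sqrt{L\Delta}$,
\[
T^*\asymp D+\frac{\Lambda L\Delta}{\epsilon^2}+\frac{L\Delta\sigma}{nK\epsilon^3}+\frac{\sigma^2}{nK\epsilon^2}.
\]
The same formula holds under the local gap condition if also $\epsilon\le c_3\Lambda\sqrt{L\Delta}/D$.
\end{theorem}
\begin{proof}See Appendix~\ref{pmain}.\end{proof}

\begin{remark}
Taking $\sigma=0$ and $\epsilon\to0$, and comparing with Remark~\ref{band}, gives $\Lambda\lesssim1+h/c$. Once $\Lambda L\Delta/\epsilon^2\ge D$, linear speedup in $n$ and $K$ is attainable if and only if
\[
nK\lesssim\frac1\Lambda\Bigl(\frac\sigma\epsilon+\frac{\sigma^2}{L\Delta}\Bigr).
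\]
Beyond this threshold, further local updates cannot lower the order of the worst-case number of rounds.
\end{remark}

\section{Examples}

By \eqref{block}, the mean of $\tau^H$ is at most $4\sum_{t\ge0}\delta(t)^2$. Also $\rho\le10^4\sum_t\delta(t)^2$. Hence $\Lambda\lesssim\sum_t\delta(t)^2$. Suppose $W$ is $1$-local and doubly stochastic, with $\|W-J\|_2=\lambda<1$. Powers of $W$ give $\Lambda\lesssim(1-\lambda)^{-1}$. If $W$ is symmetric, Chebyshev polynomials give $\delta(t)\le2(1+\sqrt{1-\lambda})^{-t}$, so $\Lambda\lesssim(1-\lambda)^{-1/2}$. Conversely, if $\tau_i^H\ge t$ for a constant fraction of the agents, then $\Lambda\ge\max_ja_j\gtrsim t$.

It follows that $\Lambda\asymp n$ on the directed cycle and $\Lambda\asymp1$ on bounded-degree expanders. On the hypercube, taking $H$ to be a Hamming ball of half the dimension shows that $\Lambda\asymp\sqrt{\log n}$. In the last two cases $\Lambda$ is of smaller order than the typical distance between agents. For comparison, doubly stochastic $A,B$ always have $h^2/c^2\ge2n$.

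The definition of $\Gamma$ cannot be simplified to $\max_ja_j$. Take the undirected path $0,1,\dots,2^k$ and attach $2^{2k-j}$ leaves to vertex $2^j$, for $0\le j\le k$. Then $n\asymp4^k$, and a fraction $\mathcal O(1/t)$ of the agents lies at distance at least $t$ from vertex $0$. A ball $H_0$ of constant radius thus contains all but a fraction $10^{-5}$ of them, and restricting $J$ to $H_0$ gives $\rho\lesssim1$. Every admissible $H$ meets $H_0$, so all $a_j\lesssim1$, and only $\mathcal O(k)$ of them are nonzero. For $H=H_0$ we have $a_j\gtrsim1$ for $k-\mathcal O(1)$ consecutive $j$. Therefore the optimal network factor on this tree is $\Lambda\asymp\sqrt{\log\log n}$.

\section{Conclusion}

We have determined the round complexity of problem \eqref{problem} under mean-squared smoothness on every strongly connected digraph, up to absolute constants. The optimal scheme is computed from the whole graph, whereas the weights in \cite{dxt} can be built from degrees alone. We do not know whether the factor $\log n$ in Remark~\ref{band} can always be avoided with a bounded number of vectors per edge.

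\appendix
\numberwithin{equation}{section}
\section{Proofs for EASPP}

\subsection{Proof of Lemma~\ref{scheme}}\label{pscheme}

(a) Let $M_0=J+E$ be $\rho$-local with $\|E\|_2\le0.01$, and let $R\in[\rho,2\rho)$ be a power of two. For $\lambda\in[0.98,1.02]$, put $\varphi(\lambda):=n^{-1}\one^\top(\lambda I-E)^{-1}\one$. The Neumann series gives
\[
|\varphi(\lambda)-\lambda^{-1}|\le(\lambda-0.01)^{-1}-\lambda^{-1}.
\]
Thus $\varphi(0.98)>1>\varphi(1.02)$, and we can fix $\lambda$ with $\varphi(\lambda)=1$. Set
\[
M:=M_0/\lambda,\qquad u:=(\lambda I-E)^{-1}\one,\qquad v':=(\lambda I-E^\top)^{-1}\one .
\]
Then $Ju=Jv'=\one$, so $Mu=u$ and $M^\top v'=v'$. Both $u$ and $v'$ are within $0.031\sqrt n$ of $\one$, and $v'^\top u=n+(v'-\one)^\top(u-\one)$. Hence $v:=nv'/(v'^\top u)$ is within $0.033\sqrt n$ of $\one$. Since $\|M-J\|_2\le0.031$ and $\|uv^\top/n-J\|_2\le0.066$, (S1) holds.

Call $k$ a \emph{core} agent if $u_k,v_k\ge1/2$. At least $0.99n$ agents are core agents. Let the agents $i$ choose in turn a core agent $\phi(i)$ that minimizes $d(\cdot,i)$ among those chosen fewer than eight times so far. Define $\psi$ by a separate run of this procedure with $d(i,\cdot)$. Then (S2) holds. Each run exhausts at most $n/8$ core agents, so the set $H$ of core agents exhausted in neither run has $|H|\ge n/2$. Its members were always available, which gives $d(\phi(i),i)+d(i,\psi(i))\le\tau_i^H$. Take $\tau=\tau^H$.

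(b) Let $l:=\lceil\log_2(8n)\rceil$. By (S1), $\|M^l-uv^\top/n\|_2\le1/(8n)$. For core agents $k,k'$ this implies $(M^l)_{kk'}\ne0$, so $d(k',k)\le lR$. Any root $o\in H$ therefore satisfies $d(o,i)+d(i,o)\le\tau_i^H+2lR$. Keep $\tau=\tau^H$, and replace $R$ by a power of two in $[2lR,4lR)$.

(c) We have $\sum_k\pi_A(k)\pi_B(k)=c/n$, and the indices with $\min\{\pi_A(k),\pi_B(k)\}<c/(4n)$ contribute at most $c/(2n)$. So some $o$ has $\pi_A(o),\pi_B(o)\ge c/(4n)$. Let $n_t:=|\{i:d(o,i)>t\}|$. Column $o$ of $A^t-\one\pi_A^\top$ has at least $n_t$ entries equal to $-\pi_A(o)$. Therefore
\[
\frac1n\sum_id(o,i)=\sum_{t\ge0}\frac{n_t}n\le\sum_{t\ge0}\sqrt{\frac{n_t}n}\le\frac{s_A}{\sqrt n\,\pi_A(o)}\le\frac{4h}c .
\]
If $D':=\max_id(o,i)$, then $n_t\ge D'-t$. The same display gives $D'\lesssim n^{1/3}(h/c)^{2/3}\le\sqrt n+h^2/c^2$. Row $o$ of $B^t-\pi_B\one^\top$ yields both bounds for $d(\cdot,o)$. The bound on $D$ follows. Finally, take $R=1$ and $\tau_i=d(o,i)+d(i,o)$, and use \eqref{gamma}.\qed

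\subsection{Proof of Lemma~\ref{noise}}\label{pnoise}

All second moments are finite, by induction on $t$. Delaying a sequence that vanishes for $t\le0$ does not increase $\tn{\cdot}$. Put $Z:=\alpha V+\ce$. By \eqref{avg}, $\tn{\df_1\tilde x}\le2Z$, so $\tn{\df_1z_l}\le6Z$ for $l=1,2$.

Fix $l$ and omit it. For $t\ge1$, \eqref{mom} reads $\varepsilon_i^t=(1-\theta)\varepsilon_i^{t-1}+\zeta_i^t$, where, with $\nu:=g_i^t-\nabla f_i$,
\[
\zeta_i^t=\theta\nu(z_i^t)+(1-\theta)\bigl(\nu(z_i^t)-\nu(z_i^{t-1})\bigr).
\]
Both query points depend only on batches of index less than $t$. Given these batches, the $\zeta_i^t$ are centered and independent across $i$. Thus all the vectors $\varepsilon_i^0$ and $\zeta_i^t$ are pairwise orthogonal in expectation. Assumptions~\ref{a1} and~\ref{a3}, and the bound $\sum_{k\ge0}(1-\theta)^{2k}\le1/\theta$, give
\begin{equation}\label{zeta}
\tn\zeta^2\lesssim\frac{T\theta^2\sigma^2+L^2Z^2}b,\qquad \tn\varepsilon^2\le\frac{T\sigma^2}{b_0}+\frac{\tn\zeta^2}\theta .
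\end{equation}
The second bound also holds for the delayed family $\varepsilon_i^{t-q_i}$, because $\varepsilon_i^t=\varepsilon_i^0$ for $t\le0$. Errors of different agents are orthogonal at all pairs of times. Averaging over agents therefore divides the bound for each of the three terms of $\bar\varepsilon$ by $n$. This proves the first claim.

Next, $\df_1m_i^t=\nabla f_i(z_i^t)-\nabla f_i(z_i^{t-1})+\zeta_i^t-\theta\varepsilon_i^{t-1}$ for $t\ge1$. So \eqref{zeta} implies $\tn{\df_1r}\lesssim LZ+\theta\sigma\sqrt T$. Let $P:=uv^\top/n$ and $Q:=I-P$. Then $\|Q\|_2\le3$, $Q\mathbf x^0=Q\mathbf y^0=0$, and
\[
Q\mathbf x^{t+1}=(M-P)Q\mathbf x^t-\alpha Q\mathbf y^t,\qquad Q\mathbf y^{t+1}=(M-P)Q\mathbf y^t+Q\df_1\mathbf s^{t+1}.
\]
By (S1), $\tn{Q\mathbf x}\le2\alpha\tn{Q\mathbf y}\le12\alpha\tn{\df_1\mathbf s}$. Since $\tilde x_i^t-\hat x^t=(Q\mathbf x^t)_{\phi(i)}/u_{\phi(i)}$, (S2) gives $\ce\lesssim\tn{Q\mathbf x}$. By Cauchy--Schwarz and (S2), $\tn{\df_1\mathbf s}\lesssim\tn{\df_1r}$. Altogether,
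\[
\ce\lesssim\alpha L(\alpha V+\ce)+\alpha\theta\sigma\sqrt T .
\]
For small $\alpha L$, the term in $\ce$ on the right is absorbed.\qed

\subsection{Proof of Lemma~\ref{delay}}\label{pdelay}

All norms are $\ell_2$ norms over $\mathbb Z$. Let $X:=\|\df_1x\|$, which we may assume positive, and write $\Gamma:=\Gamma(\tau)$ and $\kappa:=8/R$. Smoothness gives
\[
\|e_i\|\le L\|\df_{q_i}^2x\|,\qquad\|\df_1e_i\|\le4LX .
\]
Agents with $\tau_i<R$ have $q_i=8$ and together contribute $\mathcal O(LX)$. For $2^j\ge R$ with $S_j\ne\emptyset$, let $E_j:=n^{-1}\sum_{i\in S_j}e_i$. The common lag of these agents is $q=\kappa2^j$, and
\[
\|E_j\|\le L\kappa a_j\|q^{-1}\df_q^2x\|,\qquad\|\df_1E_j\|\le4La_j2^{-j}X.
\]
The Fourier multiplier that takes $\df_1x$ to $q^{-1}\df_q^2x$ has modulus $\lesssim\min\{q|\omega|,(q|\omega|)^{-1}\}$ on $[-\pi,\pi]$. The squares of these bounds have a bounded sum over dyadic $q$. By Plancherel's theorem, $\sum_j\|E_j\|^2/a_j^2\lesssim(L\kappa X)^2$.

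For $k\in\mathbb Z$, let $\Pi_k$ project onto the frequencies $2^{-k-1}<\kappa|\omega|\le2^{-k}$. Then $\|\Pi_kE_j\|\lesssim\kappa2^k\|\df_1E_j\|$. Define $\beta_{jk}$ by $\|\Pi_kE_j\|=C_0L\kappa Xa_j\beta_{jk}$, and let $\beta_{jk}=0$ for the remaining $j$. For a suitable $C_0$,
\[
\sum_{j,k}\beta_{jk}^2\le1,\qquad\beta_{jk}\le2^{k-j}.
\]
On band $k$, the operator $\df_{\kappa2^j}$ has norm at most $2\min\{1,2^{j-k}\}$. The bands are orthogonal, so it suffices to prove
\[
\sum_kY_k^2\lesssim\Gamma^2,\qquad\text{where }Y_k:=\sum_j\min\{1,2^{j-k}\}a_j\beta_{jk}.
\]

Let $\beta_k^2:=\sum_j\beta_{jk}^2$, and ignore those $k$ with $\beta_k=0$. Choose $\ell_k\ge0$ with $4^{-\ell_k-1}<\beta_k\le4^{-\ell_k}$. Recall that $a_j\le\Gamma$. The terms of $Y_k$ with $j<k$ sum to at most $\Gamma\beta_k$. Those with $j\ge k+2\ell_k+2$ sum to at most $2\Gamma4^{-\ell_k-1}\le2\Gamma\beta_k$. Applying Cauchy--Schwarz to the rest gives
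\[
Y_k\le\beta_k\bigl(3\Gamma+\sqrt{A_k}\bigr),\qquad A_k:=\sum_{j=k}^{k+2\ell_k+1}a_j^2 .
\]
Fix $\ell$. Call a set of $\ell+1$ consecutive integers \emph{heavy} if the sum of $a_j^2$ over it exceeds $\Gamma^2$. By the definition of $\Gamma$, each residue class modulo $\ell+1$ contains the left endpoints of fewer than $4^\ell$ heavy sets. Hence at most $2(\ell+1)4^\ell$ indices $k$ have $\ell_k=\ell$ and $A_k>2\Gamma^2$. Each of them satisfies $\beta_k^2A_k\le16^{-\ell}\cdot2(\ell+1)\Gamma^2$. Since $\sum_k\beta_k^2\le1$,
\[
\sum_k\beta_k^2A_k\le2\Gamma^2+4\Gamma^2\sum_{\ell\ge0}(\ell+1)^24^{-\ell}\lesssim\Gamma^2 .
\]
This proves the required bound on $\sum_kY_k^2$.\qed

\subsection{Proof of Theorem~\ref{upper}}\label{pupper}

For $\alpha L\le1/2$, smoothness and \eqref{avg} give
\[
f(\hat x^{t+1})\le f(\hat x^t)-\frac\alpha2\|\nabla f(\hat x^t)\|^2-\frac\alpha4\|\bar r^t\|^2+\frac\alpha2\|\bar r^t-\nabla f(\hat x^t)\|^2.
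\]
Summing over $t$, we obtain
\begin{equation}\label{descent}
\tn{\nabla f(\hat x)}^2\le2\Delta/\alpha-V^2/2+\tn{\bar r-\nabla f(\hat x)}^2 .
\end{equation}
By definition,
\[
\bar r^t-\bar\varepsilon^t=\frac1n\sum_i\bigl(\nabla f_i(z_{i,1}^t)+\nabla f_i(z_{i,2}^t)-\nabla f_i(z_{i,2}^{t-q_i})\bigr).
\]
Replacing every $\tilde x_i$ by $\hat x$ changes the right side by at most $7L\ce$ in the norm $\tn{\cdot}$. The result is $\nabla f(\hat x^t)-n^{-1}\sum_i\df_{q_i}e_i^t$, where $e_i$ is formed from $\hat x$ as in Lemma~\ref{delay}. Apply that lemma to each sample path of $\hat x$, held constant after time $T-1$. This gives
\[
\tn{\bar r-\nabla f(\hat x)}\lesssim\tn{\bar\varepsilon}+L\ce+\alpha L(1+\Gamma(\tau)/R)V .
\]
By Lemma~\ref{noise} and the step size condition,
\[
\tn{\bar r-\nabla f(\hat x)}^2\lesssim c_0^2V^2+T\Bigl(\theta^2\sigma^2+\frac{\theta\sigma^2}{nb}+\frac{\sigma^2}{nb_0}\Bigr).
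\]
For small $c_0$, the first term is absorbed by $-V^2/2$ in \eqref{descent}.\qed

\section{Proofs for the Lower Bounds}

Symbols introduced in each subsection below are local to it. Fix smooth functions $\Psi,\Phi,\chi$ on $\mathbb R$ with these properties:
\begin{itemize}
\item $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$;
\item $\Phi$ is odd, $\Phi(a)=a$ on $[-2,2]$, $0\le\Phi'\le1$, and $\Phi'=0$ outside $(-3,3)$;
\item $0\le\chi\le1$, $\chi=1$ on $[-4,4]$, and $\chi=0$ outside $(-5,5)$.
\end{itemize}
Put $\Phi_+:=3+\Phi\in[0,6]$ and $\Xi(a):=\max\{0,-1-a\}^2$. Since $\Psi\ge0$ and $\Psi''$ is bounded, $(\Psi')^2\lesssim\Psi$. Moreover,
\begin{equation}\label{push}
\Xi'(a)-\lambda\Phi'(a)\le-\lambda\qquad\text{for }a\le2,\ 0\le\lambda\le2 .
\end{equation}
Each $G_i$ below is a finite sum of terms of two types. The first are convex functions minimized at $0$. The second are multiples of products of $\Psi,\Phi,\chi$, evaluated at affine functions of $x$. The derivatives of these three functions have compact support, so the last condition in (H1) always holds.

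\subsection{Proof of Lemma~\ref{lift}}\label{plift}

We adapt the rotation argument of \cite{carmon,arjevani}. Let $U=\operatorname{diag}(U_1,U_2)$, where $U_l:\mathbb R^{m_l}\to\mathbb R^{p'}$ are independent uniformly random isometries. For a large radius $R_0$, let $\varrho(x):=R_0\Phi(\|x\|/R_0)x/\|x\|$. This map is the identity for $\|x\|\le2R_0$, and its values have norm at most $3R_0$. Its first and second derivatives are $\mathcal O(1)$ and $\mathcal O(1/R_0)$. For $x=(y,x')\in\mathbb R^{2p'}$, define
\[
\tilde F_i(x):=G_i(U^\top\varrho(x))+\tfrac12\|y\|^2+\tfrac12(\|x\|-R_0)_+^2,\qquad\tilde F:=\frac1n\sum_i\tilde F_i .
\]
For large $R_0$, we have $\|\nabla G_i\|\lesssim R_0$ on the ball of radius $3R_0$, so $\tilde F_i$ is $C_3$-smooth. The initial gaps of $\tilde F$ and $\tilde F_i$ at $0$ are at most those of $G$ and $G_i$.

Suppose $\|\nabla\tilde F(x)\|<c_1/4$. By (H1), for large $R_0$ the radial derivative of $\tilde F$ is at least $\|x\|-R_0-c_1/4$ whenever $\|x\|\ge R_0$. Hence $(\|x\|-R_0)_+<c_1/2$, and $\varrho$ is the identity near $x$. Applying $U^\top$ to $\nabla\tilde F(x)$ gives $\|\nabla F(U^\top x)\|<c_1$. By (H2), the coordinate $w_N$ of $U^\top\varrho(x)$ is then at least $1$.

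Fix a $T$-round algorithm. Consider a modified run in which agent $i$ is answered in round $t$ with $G_i\circ\Pi_i^t$ in place of $G_i$. By the inclusions in (H3) and induction, each query $x$ of agent $i$ in round $t$ is a function of $U\Pi_i^t$ and the algorithm's random seed. Given these, each $U_l$ is still a uniformly random isometry between the orthogonal complements of the exposed subspace and of its image. With $m:=m_1+m_2$, it follows that
\[
\E\|(I-\Pi_i^t)U^\top\varrho(x)\|^2\le\frac{9R_0^2m}{p'-m}.
\]
The same bound holds for the output of agent $1$, with the projection onto $\sum_i\mathcal V_i^T$. There are at most $2nKT+1$ points in all. For large $p'$, with probability at least $1/2$ all these residuals have norm below $\eta$. On this event, (H3) shows that the true and modified runs coincide and that the output has $|w_N|<1$. So $\|\nabla\tilde F\|\ge c_1/4$ at the output.

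Finally, let $f_i(x):=(L\lambda^2/C_3)\tilde F_i((x-x^0)/\lambda)$ with $\lambda:=8C_3\epsilon/(c_1L)$, and let $g_i:=\nabla f_i$. These functions are $L$-smooth. The relevant gaps are $\mathcal O(N\epsilon^2/L)$, which is at most $\Delta$ for small $c_2$. The output satisfies $\E\|\nabla f\|^2\ge2\epsilon^2$ on average over $U$, and hence for some fixed $U$.\qed

\subsection{Proof of Lemma~\ref{hard1}}\label{phard1}

The nuclear norm is dual to the spectral norm. Since $\delta(\rho-1)>1/100$, there is a matrix $Z$ of nuclear norm one that is orthogonal to all $(\rho-1)$-local matrices and has $\langle Z,J\rangle>1/100$. Its singular value decomposition gives $Z_{ij}=\langle u_i,v_j\rangle/n$, where $u_i,v_j\in\mathbb R^n$ and $\sum_i\|u_i\|^2=\sum_j\|v_j\|^2=n$. The means $\bar u,\bar v$ satisfy $\langle\bar u,\bar v\rangle=\langle Z,J\rangle$.

Replace every vector of norm above $400$ by zero. Each mean moves by at most $1/400$ and keeps norm at most one, so $\langle\bar u,\bar v\rangle\ge1/200$ afterwards. Rescaling, we obtain
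\[
\|v_j\|\le1,\quad\|u_i\|\le C_1,\quad\langle\bar u,\bar v\rangle\ge3,\quad\text{and}\quad\langle u_i,v_j\rangle=0\text{ if }d(j,i)<\rho .
\]
Use the variables $y_1,\dots,y_N\in\mathbb R^n$ and $x'=(w_1,\dots,w_N)$. Put $w_0:=1$ and
\[
G_i:=\sum_{k=1}^N\Bigl[\Xi(w_k)-\Psi(w_{k-1})\Phi_+(\langle v_i,y_k\rangle)-\Psi(\langle u_i,y_k\rangle)\Phi_+(w_k)\Bigr].
\]
Each variable occurs in at most two summands, and $G_i(0)-\inf G_i\le12N$. This gives (H1) and the extra condition for strong hardness.

For (H2), let $k$ be the first index with $w_k<1$. Let $e:=\|\nabla F\|$ and $\mu:=n^{-1}\sum_i\Psi(\langle u_i,y_k\rangle)$. By \eqref{push}, $\partial_{w_k}F\le-\mu$, so $\mu\le e$. Since $\Psi(w_{k-1})=1$ and $(\Psi')^2\lesssim\Psi$, the gradient in $y_k$ gives
\[
\Bigl\|y_k-\frac1n\sum_i\Phi'(\langle v_i,y_k\rangle)v_i\Bigr\|\lesssim e+\sqrt e .
\]
If $e$ is below a suitable absolute constant, the left side is at most $1/C_1\le1$. Then $\|y_k\|\le2$, all the factors $\Phi'$ equal one, and $\|y_k-\bar v\|\le1/C_1$. Also $\langle u_i,y_k\rangle\le1+2C_1\Psi(\langle u_i,y_k\rangle)$ for every $i$. Hence $2\le\langle\bar u,y_k\rangle\le1+2C_1e$, which bounds $e$ from below.

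For (H3), let $t_k:=1+k\rho$. If $t\ge t_k$, let $\mathcal V_i^t$ contain the $w_k$ axis and the whole $y_k$ block. Otherwise let $w_k=0$ on $\mathcal V_i^t$, and let its $y_k$ part be $\operatorname{span}\{v_j:d(j,i)\le t-t_{k-1}\}$. The inclusions follow from the triangle inequality, and $w_N$ vanishes for $t\le\rho N$.

Take $\eta=1/(2C_1)$ and compare the $k$th summand at $x$ and at $\Pi_i^tx$. Its middle term has the same arguments at both points if $t\ge t_{k-1}$, and vanishes at both otherwise. Its other two terms have the same arguments if $t\ge t_k$. If $t<t_k$, then $u_i$ is orthogonal to the $y_k$ part of $\mathcal V_i^t$, and these two terms vanish at both points.\qed

\subsection{Proof of Lemma~\ref{hard2}}\label{phard2}

\emph{Parameters.} Let $I_1,\dots,I_m$, with $m=4^\ell$, attain $\Gamma(\tau^H)$. Choose $\gamma'\in(\gamma/4,\gamma/2]\cap2^{\mathbb Z}$ and put $B_j:=2^j/\gamma'$. Since $\sum_{j\in I_g}(B_j|S_j|/n)^2\ge4$, there are $\nu_j\in[0,|S_j|/n]$ such that the numbers $\alpha_j:=\nu_jB_j$ satisfy $\sum_{j\in I_g}\alpha_j^2=2$ for every $g$.

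Delete all $j$ with $\alpha_jB_j<1$. Each of them has $\alpha_j^2\le\nu_j$, and $\sum_j\nu_j\le1$. From now on, $j$ ranges over the remaining elements of the sets $I_g$. Put
\[
\beta_j:=\alpha_j/\sqrt m,\qquad\omega_j:=\beta_jB_j,\qquad P_g:=\min_{j\in I_g}B_j .
\]
For $j\in I_g$ we have $B_j\le2^\ell P_g=\sqrt mP_g$. Therefore
\begin{equation}\label{par}
1\le\sum_{j\in I_g}\alpha_j^2\le2,\qquad\sum_j\beta_j^2\le2,\qquad\frac1{\sqrt m}\le\omega_j\le\sqrt2P_g,\qquad\nu_j\omega_j=\frac{\alpha_j^2}{\sqrt m}.
\end{equation}
Also $1\le B_j\le8D/\gamma\le N/2$, where the first inequality follows from $\nu_jB_j^2\ge1$. So $P_g$ divides $B_j$, and $B_j$ divides $N$.

\emph{Functions.} The vector $y$ consists of \emph{keys} $y_{g,b}$, $1\le b\le N/P_g$. The vector $x'$ consists of \emph{locks} $w_1,\dots,w_N$, \emph{signals} $z_{j,b}$ with $1\le b\le N/B_j$, and a \emph{clock} $s$. Set $w_{N+1}:=0$, $z_{j,0}:=\omega_j$, and
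\[
\bar z_{j,k}:=\frac{z_{j,\lceil k/B_j\rceil}}{\omega_j},\qquad Q_k:=\frac1m\sum_{g=1}^m\Psi\bigl(2\sqrt m\,y_{g,\lceil k/P_g\rceil}\bigr).
\]
With a constant $C_2$ fixed below, define
\begin{align*}
G_H:={}&\sum_{k=1}^N\Bigl[\Xi(w_k)-\bigl(\Psi(w_{k+1})+\chi(s-k)Q_k\bigr)\Phi_+(w_k)\Bigr]\\
&+\sum_j\sum_{k=1}^N\beta_j^2\Bigl[\Xi(\bar z_{j,k})-\Psi(w_k)\Phi_+(\bar z_{j,k})\Bigr]\\
&+C_2\Bigl[\tfrac12\operatorname{dist}(s,[0,N])^2+\sum_{k=1}^N\bigl(1-2\Psi(w_k)\bigr)\Phi_+(s-k)\Bigr].
\end{align*}
For $j\in I_g$, write $b':=\lceil bP_g/B_j\rceil-1$ and define
\[
G^j:=-\omega_j^2\sum_{b=1}^{N/P_g}\chi(s/P_g-b)\,\Psi(z_{j,b'}/\omega_j)\,\Phi(y_{g,b}/\omega_j).
\]
Let $G_i:=(n/|H|)G_H$ for $i\in H$, let $G_i:=(n\nu_j/|S_j|)G^j$ for $i\in S_j$, and let $G_i:=0$ otherwise. The sets $H$ and $S_j$ are pairwise disjoint, the prefactors are at most $2$, and $G=G_H+\sum_j\nu_jG^j$.

\emph{Verification of (H1).} We bound second derivatives, where they exist, in a direction $(\dot y,\dot w,\dot z,\dot s)$. In each sum that contains $\chi$, at most ten factors $\chi$ are active at a time. In the first line of $G_H$, each active term contributes at most a constant times
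\[
\frac1m\sum_g\bigl(\dot s^2+\dot w_k^2+m\dot y_{g,\lceil k/P_g\rceil}^2\bigr),
\]
and the terms without $\chi$ contribute $\mathcal O(\|\dot w\|^2)$. The second line contributes at most a constant times
\[
\sum_j\beta_j^2\|\dot w\|^2+\sum_{j,b}\frac{\beta_j^2B_j}{\omega_j^2}\dot z_{j,b}^2\le2\|\dot w\|^2+\|\dot z\|^2 .
\]
The third line contributes $\mathcal O(\dot s^2+\|\dot w\|^2)$, since $\Phi'$ has bounded support. Each $G^j$ is $\mathcal O(1)$-smooth because $\omega_j\le\sqrt2P_g$.

Clearly $G_H(0)-\inf G_H\lesssim N$ and $|G^j|\le30\omega_j^2$. Since $\sum_j\nu_j\omega_j^2=\sum_j\alpha_j\beta_j^2B_j\lesssim N$, (H1) holds. If $N\ge(D/\gamma)^2$, then $\omega_j^2\le2B_j^2\lesssim N$, which is the extra condition for strong hardness.

\emph{Verification of (H2).} Let $k$ be the first index with $w_k<1$, and suppose that $e:=\|\nabla F\|\le1/4$. We examine the four groups of variables in turn.

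(i) \emph{Locks.} Every term of $F$ is nonincreasing in every lock. By \eqref{push}, $w_l<1$ implies
\begin{equation}\label{lock}
\Psi(w_{l+1})+\chi(s-l)Q_l\le e .
\end{equation}
By induction, $\Psi(w_l)\le1/4$ for all $l>k$. For $l<k$ we have $\Psi(w_l)=1$.

(ii) \emph{Keys.} By \eqref{par},
\begin{equation}\label{key}
\partial_{y_{g,b}}F=y_{g,b}-\frac1{\sqrt m}\sum_{j\in I_g}\alpha_j^2\,\chi(s/P_g-b)\Psi(z_{j,b'}/\omega_j)\Phi'(y_{g,b}/\omega_j)-\lambda_{g,b},
\end{equation}
where $0\le\lambda_{g,b}\lesssim1$ comes from the terms containing $Q_l$. Hence every key satisfies $-e\le y_{g,b}\lesssim1$.

(iii) \emph{Clock.} By (ii), $|\partial_sG^j|\lesssim(\omega_j/P_g)\|y\|_\infty\lesssim1$. Thus all terms of $F$ outside the third line of $G_H$ contribute $\mathcal O(1)$ to $\partial_sF$, with a constant independent of $C_2$. Consider the $s$-derivative of the bracket in that line.

If $s\le k-3$, only indices $l<k$ contribute, and no contribution is positive. The distance term contributes at most $-1$ when $s<-1$. Otherwise the index $l=\lfloor s\rfloor+2$ contributes $-1$.

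If $s\ge k+3$, only indices $l>k$ contribute, and no contribution is negative. The distance term contributes at least $2$ when $s>N+2$. Otherwise the index $l=\lceil s\rceil-2$ contributes at least $1/2$.

For a large absolute $C_2$, both cases contradict $e\le1/4$. So $|s-k|<3$. It follows that $\chi(s/P_g-\lceil k/P_g\rceil)=1$ for all $g$, and that $Q_k\le1/4$ by \eqref{lock}.

(iv) \emph{Signals.} Let $b_j:=\lceil k/B_j\rceil-1$, and call $j$ \emph{bad} if $z_{j,b_j}<\omega_j$. For a bad $j$ we have $b_j\ge1$, and every $l$ with $\lceil l/B_j\rceil=b_j$ is smaller than $k$. So \eqref{push} gives $\partial_{z_{j,b_j}}G_H\le-\beta_j^2B_j/\omega_j=-\beta_j$. All keys are at least $-e$, so $\partial_{z_{j,b_j}}G^j\lesssim e$. Hence $\beta_j\lesssim|\partial_{z_{j,b_j}}F|+\nu_je$, and
\[
\sum_{j\text{ bad}}\beta_j^2\lesssim e^2 .
\]

To conclude, call $g$ \emph{low} if $y_g:=y_{g,\lceil k/P_g\rceil}<1/(2\sqrt m)$. Since $Q_k\le1/4$, at least $3m/4$ indices are low. For $b=\lceil k/P_g\rceil$ and $j\in I_g$, we have $b'=b_j$. If $g$ is low and $y_g\ge-1/\sqrt m$, then all the factors $\Phi'$ in \eqref{key} equal one, and
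\[
\sqrt m\,\partial_{y_g}F\le-\frac12+\sum_{j\in I_g\text{ bad}}\alpha_j^2 .
\]
If $y_g<-1/\sqrt m$, the same inequality follows from $\partial_{y_g}F\le y_g$. Sum over the low $g$, divide by $m$, and apply Cauchy--Schwarz. This yields
\[
\frac38\le e+\sum_{j\text{ bad}}\beta_j^2\lesssim e,
\]
which proves (H2).

\emph{Verification of (H3).} Let $\vartheta(k):=\gamma'(k-N/2)/2$. Let $\mathcal V_i^t$ be the coordinate subspace that contains the clock and
\begin{align*}
w_k&\quad\text{if }t\ge\vartheta(k)+d(H,i),\\
z_{j,b}&\quad\text{if }t\ge\vartheta((b-1)B_j)+d(H,i),\\
y_{g,b}&\quad\text{if }t\ge\vartheta(bP_g)-d(i,H).
\end{align*}
Call the other coordinates \emph{hidden}. The inclusions follow from the triangle inequality. Since $\vartheta(N)>\gamma N/16$, the lock $w_N$ is hidden from all agents for $t\le\gamma N/16$.

A hidden coordinate enters $G_i$ only through $\Psi$, $\Xi$, $\Phi$, or $\Phi_+$, and the first two vanish near $0$. It remains to check that each factor $\Phi$ or $\Phi_+$ of a hidden coordinate is multiplied by a function that vanishes when all hidden coordinates are small.

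Let $i\in H$. If $w_k$ is hidden, then so are all the keys in $Q_k$, and $w_{k+1}$ is hidden or is the constant $0$. If $z_{j,b}$ is hidden, then so is every $w_k$ with $\lceil k/B_j\rceil=b$.

Let $i\in S_j$, and suppose $y_{g,b}$ is hidden. Then $1\le t<\vartheta((b'+1)B_j)-d(i,H)$. Since $\vartheta(B_j)\le0$, this forces $b'\ge1$. Using $\gamma'B_j=2^j\le d(H,i)+d(i,H)$, we obtain $t<\vartheta((b'-1)B_j)+d(H,i)$. So $z_{j,b'}$ is hidden. Thus (H3) holds for all sufficiently small $\eta$.\qed

\subsection{Proof of Theorem~\ref{main}}\label{pmain}

The upper bound is Corollary~\ref{cor}. For the lower bound, it suffices to treat the terms separately.

Choose $i,j$ with $d(j,i)=D$. In dimension one, with $x^0=0$, give every agent the function $Lx^2/2$, and add either $3n\epsilon x$ or $-3n\epsilon x$ to $f_j$. Both instances have gap $9\epsilon^2/(2L)\le\Delta$. With fewer than $D$ rounds, the output of agent $i$ has the same law in both. At every point, the two values of $|f'|^2$ sum to at least $18\epsilon^2$. Hence $T^*\ge D$.

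Let $N$ be the largest power of two not exceeding $c_2L\Delta/\epsilon^2$. For small $c_3$ we have $N\ge1$. Lemmas~\ref{lift} and~\ref{hard1} give $T^*>\rho N$. Let $\gamma:=\Lambda-\rho$. If $\gamma N<16D$, then $T^*\ge D\gtrsim\gamma N$. Otherwise Lemmas~\ref{lift} and~\ref{hard2} give $T^*\gtrsim\gamma N$. Thus $T^*\gtrsim D+\Lambda N$.

Under the local gap condition, the additional restriction on $\epsilon$ gives $N\ge(32D/\Lambda)^2$ for small $c_3$. Either $\rho\ge\Lambda/2$ or $\gamma\ge\Lambda/2$, and the corresponding family is strongly hard. So $T^*\gtrsim\Lambda N$. Since $\Lambda\le3D$, we also have $\Lambda N\gtrsim D$.

For the sampling terms we use \cite[Theorem~3]{arjevani}. It states that, for $\epsilon$ below an absolute multiple of $\sqrt{L\Delta}$, there is a distribution over single-agent instances satisfying Assumptions~\ref{a1}--\ref{a3} with the following property. Every randomized algorithm with two queries per sample needs $\Omega(L\Delta\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$ samples to query a point with $\E\|\nabla f\|\le\epsilon$. Give all agents the same such instance, so that the local gap condition holds. One machine can simulate $T$ rounds and query the output using $nKT+1$ samples. Since $T^*\ge1$, the last two terms follow.\qed

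\end{document}
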